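# Which Cost Functions Make Route Planning under Uncertainty Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A traveler chooses a path in a network with independent random travel times and pays $C(t)$ for arriving at time $t$. We determine how the complexity of minimizing the expected cost depends on the fixed function $C$.

For a given start time, acyclic networks and explicitly listed integer travel times, we classify every efficiently computable $C:\mathbb Z\to\mathbb Q$. Affine and exponential costs take polynomial time. The remaining costs of the form $a+bt-ct^2-\sum_i w_i\rho_i^t$, with $c\ge0$ and finitely many $w_i,\rho_i>0$, take time $N^{O(\log N)}$, which is optimal under the exponential time hypothesis (ETH). Every other cost is NP-hard, even when all edges have positive variance.

When the start time is also chosen, we consider computable, piecewise smooth costs with a nondegenerate minimum at the deadline. Under ETH, high-precision optimization takes polynomial time exactly when $C'$ solves a homogeneous second-order linear differential equation with constant coefficients.

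Finally, assume FPT $\ne$ W[1]. In the first model, a polynomially bounded cost has a fully polynomial additive approximation scheme exactly when it satisfies a linear recurrence.

**Keywords:** route planning under uncertainty, expected utility, stochastic shortest path, complexity classification.

## Introduction

A route planner has to commit to a penalty for early and late arrival, and this choice affects what it can compute. Linear and exponential penalties lead to ordinary shortest paths. A quadratic penalty does so when the traveler may choose the start time, but is NP-hard when the start time is given. These examples leave open whether other useful penalties are tractable, perhaps by algorithms unlike dynamic programming.

We show that the answer is governed by how rare disturbances of the travel time interact. Consider a disturbance that leaves the expected cost unchanged to first order. If its second-order effect is positive, the traveler wants disturbances on different edges to cancel, and arranging this is NP-hard. If the effect is negative, she wants them to accumulate, which is sometimes easier but still superpolynomial under ETH. Most of our work goes into finding the costs for which these effects are absent.

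### Related Work

Loui (1983) solved the linear and exponential cases. Cominetti and Torrico (2013) showed that, within several theories of choice, these are the only preferences preserved under adding an independent travel time. This characterizes when subpaths of optimal paths must be optimal. It does not exclude other efficient algorithms.

Our starting point is the work of Nikolova, Brand and Karger (2006). They solved the joint choice of route and start time for quadratic cost, and for quadratic plus exponential cost with Gaussian times. For a given start time, they proved hardness for costs with a unique minimum using deterministic edges, and for two particular costs using random edges. They asked whether hardness persists for general costs when variances are nonzero. Parmentier and Meunier (2014) proved hardness when the risk measure is supplied by an oracle, which does not decide the complexity of any fixed one.

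Approximation schemes for broad classes of objectives are due to Li and Deshpande (2011), Li and Yuan (2013), and Yang and Nikolova (2016). Nikolova, Kelner, Brand and Mitzenmacher (2006) obtained a quasi-polynomial algorithm for a Gaussian deadline problem by enumerating the vertices of a projected path polytope. We use their method, together with the halving argument of Gusfield (1980). Our Appendix adapts the separation of scales in the parametric path constructions of Carstensen (1983) and Mulmuley and Shah (2001); see also Gajjar and Radhakrishnan (2019).

Some of the objects below are familiar elsewhere. The costs that are tractable with a free start time are one-switch functions in the sense of Bell (1988). The quasi-polynomial class is the finite case of the Lévy–Khinchin formula for negative definite functions (Berg, Christensen & Ressel 1984). We also use the classical link between kernels with one positive square and hyperbolic space; see Monod and Py (2019).

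### Our results

Our main result, Theorem 2, divides all costs into polynomial, quasi-polynomial and NP-complete cases for a given start time. It assumes no monotonicity, convexity or smoothness. Under ETH it is a converse to Loui's result. It also answers the question about nonzero variances for finitely supported distributions. Corollary 2 extends it from acyclic networks to simple paths in all directed networks.

Theorem 1 identifies the polynomial cases of the joint problem among regular costs, under ETH. Together the two theorems explain why choosing the start time helps. With a given start time, the increments of a tractable cost satisfy a first-order linear equation. With a free start time, a second-order equation suffices.

These theorems concern exact or high-precision solutions, and their reductions use exponentially small probabilities. Theorem 3 gives the classification at inverse polynomial accuracy, for polynomially bounded costs and a given start time.

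## Problem Statement & Preliminaries

A directed graph, possibly with parallel edges, has a source $S$, a destination $T$ and independent nonnegative travel times $Y_e$. Starting at time $t$ along a path $P$ has expected cost
$$EC_P(t)=\mathbb E\,C\Big(t+\sum_{e\in P}Y_e\Big).$$
The function $C$ is fixed, and constants may depend on it. We study two problems.

1. **Free start time.** Here $C:\mathbb R\to\mathbb R$. Each $Y_e$ has finitely many rational values with rational probabilities. Given $L$, we must find a path and a start time whose cost is within $2^{-L}$ of $\inf_{P,t}EC_P(t)$. The size $N$ is the input length plus $L$ plus the largest travel time.

2. **Given start time.** Here $C:\mathbb Z\to\mathbb Q$, and $C(t)$ can be computed in time polynomial in $|t|$. The graph is acyclic. Each $Y_e$ is given by the list of rational probabilities of $0,1,\dots,M$, and the integer $t$ is given in unary. We must minimize $EC_P(t)$ exactly. The size $N$ is the input length.

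Probabilities are written in binary. In the second problem a path can be evaluated by convolution in polynomial time, so the decision version is in NP.

We use ETH through its consequence that 3-coloring a graph with $\nu$ vertices cannot be done in time $2^{o(\nu)}$ (Impagliazzo, Paturi & Zane 2001).

### The Cost of a Path under Rare Disturbances

Write a finitely supported signed measure as $f=\sum_s f_sz^s$, so that convolution is multiplication. Exponents are rational in the first problem and integral in the second, and they may be negative. For a function $\varphi$, put
$$\varphi[f]=\sum_s f_s\varphi(s),\qquad \varphi_f(t)=\sum_s f_s\varphi(t+s),\qquad \|f\|=\sum_s|f_s|.$$
Let $H$ be the space of measures of total mass zero. A *distribution* has nonnegative coefficients and mass one.

An acyclic graph is *layered* if all $ST$-paths have the same number $n$ of edges. A *chain* is a series of stages, each consisting of parallel edges. For edge weights $y_e$ we write $y(P)=\sum_{e\in P}y_e$.

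**Lemma 1.** *Take a layered graph, a distribution $Z$, and $g\in H$ with $C[Zg]=1$. Give each edge a measure $h_e\in H$ and a number $y_e$, and put*
$$h_P=\sum_{e\in P}h_e,\qquad \Phi(P)=y(P)+C[Zh_P^2].$$
*There are explicit $\Lambda\ge1$, $\omega\in H$ and measures $k_P$ with $C[Zk_P]=\Phi(P)$ such that the following holds. For each $0<\eta\le1/(2\Lambda^2)$ there are distributions $f_e$ of positive variance with*
$$\prod_{e\in P}f_e=F+\eta h_P+\tfrac12\eta^2k_P+r_P,\qquad \|r_P\|\le3^n(\Lambda\eta)^3,\tag{1}$$
*where $F=1+n\eta\omega+\binom n2\eta^2\omega^2$.*

*Proof.* Let $J$ be the set of nonzero exponents occurring in $g$, in some $h_e$, or in some $h_e^2$. It is nonempty. Choose an integer $W\ge1+\max_e\|h_e\|$, and set
$$\omega=W\sum_{s\in J}(z^s-1),\qquad \gamma_e=y_e-2(n-1)C[Z\omega h_e],$$
$$f_e=1+\eta(\omega+h_e)+\tfrac12\eta^2(h_e^2+\gamma_eg).$$
Choose $\Lambda\ge1$ with $\|\omega+h_e\|\le\Lambda$ and $\|h_e^2+\gamma_eg\|\le\Lambda^2$ for all $e$.

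Each $f_e$ has mass one. Its coefficients on $J$ are at least $\eta-\eta^2\Lambda^2/2>0$. Its constant coefficient is at least $1-\eta\Lambda-\eta^2\Lambda^2/2>0$.

Expanding the product gives (1) with
$$k_P=h_P^2+\gamma(P)g+2(n-1)\omega h_P,$$
and hence $C[Zk_P]=\Phi(P)$. The remainder has at most $3^n$ terms, each of norm at most $(\Lambda\eta)^3$. □

To obtain a routing instance, multiply the laws of the edges leaving $S$ by $Z$. Then add the same constant $R$ to every travel time to make it nonnegative, and move the start time back by $nR$. We suppress this shift from now on.

### Two Quadratic Path Problems

**Lemma 2.** *Consider layered graphs with integer edge weights $x_e,y_e$ written in binary.*

*(i) Deciding whether some path has $x(P)^2=0$ is NP-hard, even on chains.*

*(ii) Under ETH, no algorithm running in time $N^{o(\log N)}$ distinguishes $\min_P\,(y(P)-x(P)^2)=0$ from $\min_P\,(y(P)-x(P)^2)\ge1$.*

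Part (i) is Partition (Garey & Johnson 1979), with weights $\pm a_i$ on the two edges of stage $i$. Part (ii) is proved in the Appendix.

Suppose that $h\in H$ and $q=C[Zh^2]\ne0$. Apply Lemma 1 with $g=h^2/q$, measures $x_eh$ and numbers $|q|y_e$. Then
$$\Phi(P)=|q|\big(y(P)+\operatorname{sgn}(q)\,x(P)^2\big).\tag{2}$$
This encodes (i) if $q>0$, on taking $y=0$, and (ii) if $q<0$.

## Routing with a Free Start Time

Call a real number *computable* if it can be approximated within $2^{-L}$ in time polynomial in $L$. Call $C:\mathbb R\to\mathbb R$ *regular* if:

- $C(t)-C(0)\ge c\min(t^2,1)$ for some $c>0$;
- $C$ is locally Lipschitz, and twice continuously differentiable outside a finite set;
- $C$ takes computable values at rational points, and $|C(t)|\le2^{\mathrm{poly}(|t|)}$.

Corners are allowed, including at the deadline. Since the start time is free, placing the minimum at $0$ is only a normalization.

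**Theorem 1.** *Let $C$ be regular.*

*(i) Suppose that, for some $b>0$ and real $\alpha,\beta$,*
$$C'(t)=b\,\frac{e^{\beta t}-e^{\alpha t}}{\beta-\alpha},\tag{3}$$
*read as $bte^{\alpha t}$ when $\alpha=\beta$. Then the free start time problem is solvable in polynomial time, by one shortest path computation with nonnegative weights.*

*(ii) Otherwise, under ETH, it has no $N^{o(\log N)}$ algorithm, even on acyclic graphs with positive edge variances.*

Call a distribution $Z$ *centered* if $C_Z(t)-C_Z(0)\ge c'\min(t^2,1)$ for some $c'>0$. A *free witness* is a centered $Z$ together with an $h\in H$, both with computable coefficients, such that $C_{Zh}$ is twice continuously differentiable near $0$ and
$$C_{Zh}(0)=C'_{Zh}(0)=0,\qquad C[Zh^2]\ne0.$$

**Lemma 3.** *A regular cost without a free witness satisfies (3).*

*Proof.* Normalize $C(0)=0$. At rational points outside the exceptional set, $C'$ is computable by difference quotients. On any finite support, the linear conditions on $h$ used below therefore define a space with a computable basis. A nonzero quadratic form is nonzero at a basis vector or at a sum of two. So the absence of witnesses forces $C[Zh^2]$ to vanish on the whole space.

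*Step 1: $C$ is smooth.* Let $\Omega$ be the rationals outside the exceptional set, and take $Z=1$. By polarization, $C[hh']=0$ whenever $h,h'\in H$ are supported on $\Omega$ and annihilated by both $C$ and $C'$. These conditions have codimension at most three. Hence the kernel $C(s+t)$ has rank at most six on $\Omega^2$, and by continuity on $\mathbb R^2$.

The translates of $C$ thus span a finite-dimensional space $V$. A continuous function with this property is an exponential polynomial (Anselone & Korevaar 1964). In particular, $C$ is smooth, $V$ is spanned by $C$ and its derivatives, $C'(0)=0$, and $C''(0)>0$.

*Step 2: for centered computable $Z$, the translates of $A=C_Z-C_Z(0)$ span at most three dimensions.* Let $U=\{f:A[f]=A'[f]=0\}$. It contains the unit mass $1$. Any $f\in U$ can be written as $h+m$ with $h\in H\cap U$ and $m$ a scalar. Since $(Z,h)$ is not a witness,
$$A[f^2]=C[Zh^2]+2mA[h]+m^2A(0)=0.$$
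By polarization, for each $f\in U$ the function $A_f$ is annihilated by $U$. Therefore $A_f=\lambda A+\mu A'$ for some scalars $\lambda,\mu$. Differentiating at $0$ gives $0=A'[f]=\mu A''(0)$, so $\mu=0$.

Thus $f\mapsto A_f$ maps a subspace of codimension at most two into a line. This proves the claim for rational translates, and continuity gives the rest.

*Step 3: the space $V'=\{v':v\in V\}$ has dimension at most two.* Step 2 with $Z=1$ gives $\dim V\le3$. If the claim fails, then $V'=V$ has dimension three and contains no nonzero constant.

Choose a computable distribution $Z_1$ on two nonzero rationals near $0$, of opposite signs, with $C'[Z_1]=0$. Put $Z=1-\theta+\theta Z_1$ for a small rational $\theta>0$. Then $C_Z'(0)=0$, and $C_Z''$ is bounded below by a positive constant near $0$. Away from $0$ we have $C_Z\ge(1-\theta)C$, while $0<C_Z(0)=O(\theta)$. Hence $Z$ is centered.

Convolution with $Z$ is close to the identity on $V$, so the translates of $C_Z$ still span $V$. The derivatives of $A=C_Z-C_Z(0)$ therefore span $V'=V$, which contains $C_Z$. So the translates of $A$ span both $V$ and the constants, contradicting Step 2.

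*Step 4.* By Step 3, $C'$ solves a homogeneous second-order equation with constant real coefficients. Its initial values give (3) with $b=C''(0)$. If the roots were $\gamma\pm i\zeta$ with $\zeta\ne0$, we would have
$$C(\pm2\pi/\zeta)=b\,\frac{1-e^{\pm2\pi\gamma/\zeta}}{\gamma^2+\zeta^2}.$$
One of these values is nonpositive, contradicting regularity. □

*Proof of Theorem 1.* (i) Let $K_P(\lambda)=\sum_{e\in P}\log\mathbb E e^{\lambda Y_e}$. Write $[\alpha,\beta]K_P$ and $w(P)=[0,\alpha,\beta]K_P$ for its first and second divided differences. The quantity $w$ is additive over edges. Each edge contributes a nonnegative amount, because cumulant generating functions are convex.

Suppose first that $0,\alpha,\beta$ are distinct. By (3), $EC_P'(t)$ has the sign of $t+[\alpha,\beta]K_P$. The best start time is therefore $t^*=-[\alpha,\beta]K_P$. Newton's interpolation formula and $K_P(0)=0$ give
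$$\alpha t^*+K_P(\alpha)=\beta t^*+K_P(\beta)=-\alpha\beta\,w(P).$$
Integrating (3) and taking expectations, we obtain
$$EC_P(t^*)=C(0)+b\,\frac{1-e^{-\alpha\beta w(P)}}{\alpha\beta}.$$
The formulas extend by continuity to coincident points, with the fraction read as $w(P)$ when $\alpha\beta=0$. The cost increases with $w(P)$, so a shortest path for $w$ is optimal.

The numbers $\alpha,\beta$ are computable, since $e^\alpha,e^\beta$ are the characteristic roots of the sequence $C(t+1)-C(t)$. Working to $\mathrm{poly}(N)$ bits gives the required accuracy.

(ii) Normalize $C(0)=0$. Take a free witness $(Z,h)$ from Lemma 3 and build the instance with objective (2). In this proof, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ in the size of the quadratic instance, independent of $P$ and $\eta$.

The product in (1) has mass $1-O(\eta)$ at $0$, and $C\ge0$. So $EC_P(t)\ge(1-O(\eta))C_Z(t)$ for all $t$, while $EC_P(0)=C_Z(0)+O(\eta)$. For small $\eta$ this excludes minimizers with $|t|\ge1$. For $|t|\le1$, equation (1) and the Lipschitz property give
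$$EC_P(t)-EC_P(0)\ge c't^2-O(\eta|t|)-O(\eta^2).$$
All minimizers, for all paths, thus lie in one interval $|t|\le\tau=O(\eta)$.

On this interval $C_{Zh_P}(t)=O(t^2)$ and $C_{Zk_P}(t)=\Phi(P)+O(|t|)$. Therefore
$$\min_tEC_P(t)=\min_{|t|\le\tau}C_{ZF}(t)+\tfrac12\eta^2\Phi(P)+O(\eta^3).$$
The first term does not depend on $P$. Rounding the probabilities to rationals within $\eta^3$, on the same supports, preserves all these estimates.

For suitable $\eta=2^{-\mathrm{poly}}$ and polynomial $L$, any path returned by the planner must minimize $\Phi$. By Lemma 2, the problem is NP-hard if $C[Zh^2]>0$. For either sign, ETH excludes time $N^{o(\log N)}$. □

**Remark 1.** Two standard costs are NP-hard by this proof.

- For the piecewise linear cost $\max(-pt,qt)$ with rational $p,q>0$, take $Z=1$ and $h=p(z^2-z)+q(z^{-1}-z^{-2})$. Then $C_h$ vanishes near $0$, and $C[h^2]=2pq(p+q)>0$.
- The cost $t^2+\lambda e^{kt}$ with rational $\lambda>0$ and $k\ne0$, translated to put its minimum at $0$, violates (3). Its witness has positive sign, since for $h\in H$ the value $C[Zh^2]$ is a positive combination of $(\sum_s sh_s)^2$ and $(\sum_s e^{ks}h_s)^2$.

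## Routing with a Given Start Time

**Theorem 2.** *Let $C:\mathbb Z\to\mathbb Q$ be computable in time polynomial in $|t|$. The given start time problem on acyclic graphs has the following complexity.*

*(i) If $C(t)=a+bt$, or $C(t)=a+b\rho^t$ with $\rho\ne0$, it is solvable in polynomial time.*

*(ii) If $C$ is not as in (i), but*
$$C(t)=a+bt-ct^2-\sum_{i=1}^r w_i\rho_i^t,\qquad c\ge0,\quad r\ge0,\quad w_i,\rho_i>0,\tag{4}$$
*it is solvable in time $N^{O(\log N)}$. Under ETH it is not solvable in time $N^{o(\log N)}$.*

*(iii) For every other $C$ its decision version is NP-complete, even on chains with two edges per stage and positive variance on every edge.*

We first establish the structure of costs, then the lower bounds, and then the algorithms.

### The Structure of Cost Functions

A *witness* is now a distribution $Z$ together with an $h\in H$ such that $C[Zh]=0$ and $C[Zh^2]\ne0$. It is *positive* or *negative* according to the sign of $C[Zh^2]$.

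A witness can be made rational without changing its sign. Approximate $Z,h,h^2$ on their supports by rational measures $\tilde Z,\tilde h,\tilde g$ of the same masses, and replace $\tilde h$ by $\tilde h-(C[\tilde Z\tilde h]/C[\tilde Z\tilde g])\tilde g$.

The next lemma is the heart of the classification.

**Lemma 4.** *If $C:\mathbb Z\to\mathbb R$ has no positive witness, then either $C(t)=a+b\rho^t$ with $\rho\ne0$, or*
$$C[h^2]\le0\quad\text{and}\quad C[zh^2]\le0\qquad\text{for all }h\in H.\tag{5}$$

*Proof.* Suppose (5) fails. After translating $C$, we may choose $h_0\in H$ with $C[h_0^2]=1$.

*Step 1: a representation in Minkowski space.* For $s\in\mathbb Z$, define $\ell_s(h)=C[z^sh]$ on $H$. Since $(z^{2s},z^{-s}h)$ is not a positive witness,
$$\ell_s(h)=0\quad\Longrightarrow\quad C[h^2]\le0.$$
In particular $\ell_s(h_0)\ne0$. Let $H^-=\{h\in H:C[h_0h]=0\}$. For $h\in H^-$, apply the implication to $h-(\ell_s(h)/\ell_s(h_0))h_0$ to get
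$$\ell_s(h)^2\le-\ell_s(h_0)^2\,C[h^2].\tag{6}$$

So $-C[hh']$ is positive semidefinite on $H^-$. Let $E$ be the Hilbert space obtained by factoring out null vectors and completing. Give $\mathbb R\oplus E$ the form
$$\langle(p,x),(p',x')\rangle=pp'-x\cdot x'.$$
The natural map $\iota:H\to\mathbb R\oplus E$, with $\iota h_0=(1,0)$, has dense image and satisfies $\langle\iota h,\iota h'\rangle=C[hh']$. By (6) and the Riesz representation theorem, there are vectors $v_s\ne0$ with
$$\ell_s(h)=\langle v_s,\iota h\rangle,\qquad \langle v_s,v_s\rangle\ge0.$$

The vectors $v_r-v_q$ and $\iota(z^r-z^q)$ represent the same functional, so they are equal. Hence
$$\langle v_s,v_r-v_q\rangle=C(s+r)-C(s+q).$$
Thus $C(s+r)-\langle v_s,v_r\rangle$ is independent of $r$. By symmetry it is a constant $a$. With $u=C-a$, which is not identically zero, we have
$$\langle v_s,v_r\rangle=u(s+r).$$

*Step 2: $u(t+2)=\kappa u(t)$ for some $\kappa\ne0$.* We use the reverse Cauchy–Schwarz inequality. Nonzero vectors $v,w$ of nonnegative square satisfy $\langle v,w\rangle^2\ge\langle v,v\rangle\langle w,w\rangle$, with equality only if they are proportional. Put $U(s)=u(2s)\ge0$.

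Suppose $U(s)=0$ for some $s$. Then $\langle v_{s-r},v_{s+r}\rangle=0$ for every $r$, so these two vectors are proportional and null. Hence $U\equiv0$, and $v_{s+2}=\kappa_sv_s$ with $\kappa_s\ne0$ for all $s$. Choose $t_0$ with $u(t_0)\ne0$. Pairing with $v_{t_0-s}$ gives $\kappa_s=u(t_0+2)/u(t_0)$, which is independent of $s$. Pairing with $v_0$ now proves the claim.

Otherwise $U>0$ everywhere. Choose signs so that $p_s=\pm v_s/\sqrt{U(s)}$ has positive first coordinate. These are points of hyperbolic space, whose metric $d$ satisfies $\cosh d(p,p')=\langle p,p'\rangle$. In particular,
$$\cosh d(p_{s-r},p_{s+r})=\frac{U(s)}{\sqrt{U(s-r)U(s+r)}}.\tag{7}$$
Apply the triangle inequality to $p_{s-2r},p_s,p_{s+2r}$, and use $\cosh(x+y)\le2\cosh x\cosh y$. After substituting (7), the factors $U(s\pm2r)$ cancel. Together with $\cosh\ge1$, this gives
$$1\le\frac{U(s)^2}{U(s-r)U(s+r)}\le2\qquad\text{for all }s,r.$$

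So $\log U$ is concave, and its second differences are bounded at all step sizes. If a second difference of step one were $-\delta<0$, concavity would make the one of step $r$ at the same point at most $-r\delta$. Hence $\log U$ is affine, say $U(s)=U(0)\kappa^s$.

By (7), $p_{s+2}=p_s$. The ratio of $v_{s+2}$ to $v_s$ is $\langle v_{s+2},v_s\rangle/\langle v_s,v_s\rangle=\kappa$. Pairing with $v_0$ again proves the claim.

*Step 3: only one exponential survives.* Put $\Delta=\kappa u(0)^2-u(1)^2$. If $\Delta=0$, then $u(t)=u(0)\rho^t$ with $\rho=u(1)/u(0)\neq0$. If $\kappa=1$, then $C$ has period two, so it is a constant plus a multiple of $(-1)^t$. In the remaining case we construct a positive witness.

For a distribution $Z=p+qz$, let
$$h=u[zZ]-u[Z]\,z+\lambda(z^2-\kappa).$$
Since $\kappa\ne1$, we can choose $\lambda$ so that $h\in H$. The functional $u$ annihilates multiples of $z^2-\kappa$ and agrees with $C$ on $H$. Hence $C[Zh]=0$, and
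$$C[Zh^2]=u[Z]\big(\kappa u[Z]^2-u[zZ]^2\big)=\Delta\,\big(pu(0)+qu(1)\big)\,(p^2-\kappa q^2).$$

If $\kappa>0$, the last factor changes sign at $p/q=\sqrt\kappa$, and the middle factor is nonzero there because $\Delta\ne0$. If $\kappa<0$, the expression is nonzero for some $Z$, and replacing $Z$ by $z^2Z$ while keeping $h$ reverses its sign. Either way a positive witness exists, which is a contradiction. □

**Lemma 5.** *Suppose (5) holds. Then either $C$ has the form (4), or $C[h^2]<0$ for every nonzero $h\in H$.*

*Proof.* Put $m[f]=-C[(z-1)^2f]$. Since $H$ consists of the multiples of $z-1$, condition (5) says that $m[f^2]\ge0$ and $m[zf^2]\ge0$ for all $f$. By Cauchy–Schwarz,
$$I=\{f:m[f^2]=0\}=\{f:m[fg]=0\text{ for all }g\}$$
is an ideal of $\mathbb R[z,z^{-1}]$. If $I=0$, the second alternative holds.

Otherwise the quotient by $I$ is finite-dimensional, with inner product $m[fg]$. Multiplication by $z$ on it is self-adjoint, positive semidefinite and invertible. The spectral theorem gives $m[z^t]=\sum_i m_i\rho_i^t$ with $m_i\ge0$ and $\rho_i>0$. Since $-m[z^t]$ is the second difference of $C$, summing twice yields (4). The eigenvalue $1$ produces the quadratic term. □

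### Complexity of the Remaining Costs

*Proof of the lower bounds in Theorem 2.* Suppose that $C[Zh_e]=0$ for every edge in Lemma 1. Then
$$EC_P(0)=C[ZF]+\tfrac12\eta^2\Phi(P)+C[Zr_P],\qquad |C[Zr_P]|\le3^n(\Lambda\eta)^3\max|C|,\tag{8}$$
where the maximum is over the support of $Zr_P$.

In each construction below, the data are rational, with polynomially bounded bit lengths and exponents. Thus $\Lambda$ and $\max|C|$ are at most $2^{\mathrm{poly}}$. Some $\eta=2^{-\mathrm{poly}}$ therefore preserves a constant gap in $\Phi$, and (8) supplies a rational threshold that separates the two cases.

*Case (iii), with a positive witness.* Use (2) and Lemma 2(i).

*Case (iii), without a positive witness.* By Lemmas 4 and 5, $-C[hh']$ is an inner product on $H$. We reduce from Max Cut (Garey & Johnson 1979) on a graph with $m$ edges.

The polynomials $h\in H$ of degree at most $m+1$ with $C[h]=0$ form a space of dimension at least $m$. Rational Gram–Schmidt and rational rescaling produce, in polynomial time, orthogonal elements $b_1,\dots,b_m$ of this space with
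$$1\le-C[b_j^2]\le1+\frac1{2m}.$$
Orient the graph. For each vertex $i$, let $h_i$ be the sum of $b_j$ over its outgoing edges minus the sum over its incoming edges. Build a chain whose $i$th stage offers $h_i$ and $-h_i$. Take $Z=1$, $y=0$ and $g=b_1^2/C[b_1^2]$.

Paths correspond to cuts, and a cut of size $k$ has $-4k-2\le\Phi\le-4k$. By (8), the routing problem is NP-hard.

*Case (ii).* We may assume that the $\rho_i$ are distinct and different from $1$. Put $m_j(h)=\sum_s s^jh_s$. For $h\in H$,
$$C[h]=b\,m_1(h)-c\,m_2(h)-\sum_iw_ih(\rho_i),\qquad C[h^2]=-2c\,m_1(h)^2-\sum_iw_ih(\rho_i)^2.$$
The functionals $m_1$, $m_2$ and $h\mapsto h(\rho_i)$ are linearly independent on $H$.

If $c>0$, we can have $C[h]=0$ and $m_1(h)\ne0$. If $c=0$, the exclusion of (i) gives either $r\ge2$, or $r=1$ and $b\ne0$. Then we can have $C[h]=0$ and $h(\rho_1)\ne0$. In each case $(1,h)$ is a negative witness. Apply (2), (8) and Lemma 2(ii). □

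### Exact Algorithms

*Proof of the upper bounds in Theorem 2.* An affine cost gives a shortest path problem in an acyclic graph. For a nonconstant cost $a+b\rho^t$, the base $\rho$ is rational, being a ratio of consecutive differences of $C$. It suffices to keep, at each vertex, the smallest and the largest product of the numbers $\mathbb E\rho^{Y_e}$ along a path from $S$. This proves (i).

For (ii), give each edge the vector
$$\xi_e=\big(\mathbb EY_e,\ \operatorname{Var}Y_e,\ \log\mathbb E\rho_1^{Y_e},\dots,\log\mathbb E\rho_r^{Y_e}\big)\in\mathbb R^d,\qquad d=r+2.$$
Then $EC_P(t)=\Psi(\xi(P))$, where
$$\Psi(\mu,v,K_1,\dots,K_r)=a+b(t+\mu)-c(t+\mu)^2-cv-\sum_iw_i\rho_i^te^{K_i}$$
is concave.

All path costs have a common denominator of at most $2^{\mathrm{poly}(N)}$, and $\Psi$ is $2^{\mathrm{poly}(N)}$-Lipschitz on the relevant range. We may thus round the $\xi_e$ to $\mathrm{poly}(N)$ bits so that every path optimal for the rounded vectors is exactly optimal. This rounding takes polynomial time. Indeed, $C$ satisfies a rational linear recurrence, so the $\rho_i$ are algebraic.

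By concavity, it suffices to list one path for each vertex of the convex hull of the rounded vectors $\xi(P)$, and to evaluate these paths exactly.

For $\theta\in\mathbb R^d$, consider shortest paths under the weights $\theta\cdot\xi_e$. In round $j$ we maintain open polyhedral cones whose closures cover $\mathbb R^d$. Each cone carries a table of shortest paths of at most $2^j$ edges between all pairs of vertices, valid throughout the cone. Round $0$ compares parallel edges, and each later round compares concatenations of two table entries.

A round makes polynomially many comparisons of linear forms in $\theta$. These split each cone into $N^{O(d)}$ cones, which can be enumerated by linear programming. After $O(\log N)$ rounds the tables cover all path lengths, at a total cost of $N^{O(d\log N)}$. Every hull vertex is the unique minimizer for an open set of $\theta$, so it appears in some table. □

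A concave function on $\mathbb Z$ that is bounded below is constant. The middle class therefore disappears for nonnegative penalties.

**Corollary 1.** *If $C$ in Theorem 2 is bounded below, the problem is polynomial when $C(t)=a+b\rho^t$. Otherwise it is NP-complete, even with positive variance on every edge.*

### Approximation for Polynomially Bounded Costs

A sequence on $\mathbb Z$ satisfies a linear recurrence with constant coefficients exactly when its translates span a finite-dimensional space. Polynomials have this property. The lateness indicator, $\max(t,0)$ and $|t|$ do not.

**Theorem 3.** *In the setting of Theorem 2, suppose $|C(t)|\le\mathrm{poly}(|t|)$. If $C$ satisfies a linear recurrence with constant coefficients, a path within additive error $\varepsilon$ of optimal can be found in time $\mathrm{poly}(N,1/\varepsilon)$. Otherwise this is impossible unless FPT $=$ W[1], even on chains.*

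*Proof.* The algorithm follows the state-rounding idea of Nikolova, Brand and Karger and of Li and Deshpande. Let $C_1,\dots,C_d$ be a basis of translates of $C$, and write $C(t+s)=\sum_iC_i(t)\varphi_i(s)$. Solving at $d$ suitable values of $t$ shows that each $\varphi_i$ is a combination of translates of $C$. So it is polynomially bounded.

Give a partial path with arrival time $X$ the signature $(\mathbb EC_i(X))_{i\le d}$. Signatures have magnitude at most $\mathrm{poly}(N)$. Suppose two paths to the same vertex have signatures within $\delta$ in each coordinate. Then their costs under any common completion differ by at most $\mathrm{poly}(N)\delta$. Process the vertices in topological order, keeping one path per grid cell of side $\delta=\varepsilon/\mathrm{poly}(N)$. This gives the stated time and error.

Now suppose there is no recurrence. Then the form $C[hh']$ has infinite rank, also on the subspace $\{h\in H:C[h]=0\}$. We reduce from $k$-Clique on the vertex set $\{1,\dots,D\}$, which is W[1]-hard (Downey & Fellows 1995).

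Let $m=k(k-1)$. By diagonalizing the form on growing supports, we find orthogonal rational $b_1,\dots,b_m$ in this subspace and a sign $\sigma$ with $q_j=\sigma C[b_j^2]>0$ for all $j$. The time needed depends only on $k$.

Build a chain with one stage choosing a vertex $d_a$ for each $a\le k$, and one stage choosing an adjacent pair $(u_{al},u_{la})$ for each $a<l$. A clique corresponds to satisfying all $m$ equalities $d_a=u_{al}$ with $a\neq l$.

Let the $j$th equality compare numbers $u$ and $u'$. Add $\big(ub_j,\ (1-\sigma)q_ju^2\big)$ to $(h_e,y_e)$ on the edge choosing $u$. Add $\big(-\sigma u'b_j,\ (1-\sigma)q_ju'^2\big)$ on the edge choosing $u'$. With $Z=1$ and $g=b_1^2/C[b_1^2]$, this equality contributes
$$q_j\big(\sigma(u-\sigma u')^2+(1-\sigma)(u^2+u'^2)\big)=q_j(u-u')^2$$
to $\Phi$. So $\min\Phi$ is zero if there is a clique, and at least $\min_jq_j$ otherwise.

The number of stages and all exponents are bounded in terms of $k$, and $\Lambda\le f(k)D$ for some computable $f$. By (8), we can take $1/\eta$, $1/\varepsilon$ and $N$ to be at most a computable function of $k$ times $D^{O(1)}$. A fully polynomial scheme would therefore put $k$-Clique in FPT. □

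## Monotone Costs and Networks with Cycles

**Corollary 2.** *Consider the given start time problem for simple paths in arbitrary directed graphs. If $C$ is nondecreasing, the classification of Theorem 2 holds unchanged. Otherwise the problem is NP-complete.*

*Proof.* Suppose $C$ is nondecreasing. Unroll the graph into an acyclic graph of walks with fewer edges than there are vertices, using independent copies of repeated edges. Deleting a cycle from a walk cannot increase its cost, so the algorithms apply. The lower bounds already hold on acyclic graphs.

If $C(t+1)<C(t)$ for some $t$, start at that time and give every edge the law $1-\eta+\eta z$. In a graph with $n$ vertices, a path with $l$ edges costs
$$C(t)-\eta l\,\big(C(t)-C(t+1)\big)+O\big(2^{\mathrm{poly}(n)}\eta^2\big).$$
For a suitable $\eta=2^{-\mathrm{poly}(n)}$, optimal paths are longest paths. This is a stochastic version of the longest path reduction of Nikolova, Brand and Karger. □

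## Discussion

Under ETH, the costs solved by Loui are the only ones that allow exact polynomial-time planning for a given start time, apart from the negative bases permitted by integer time. Among regular costs, freeing the start time gives exactly the family (3). It includes asymmetric penalties, such as linear plus exponential costs and sums of two exponentials, that can be optimized as easily as the quadratic.

Two questions remain. Theorem 1 does not determine which of its hard costs are NP-hard and which might have quasi-polynomial algorithms. Also, our lower bounds use finitely supported distributions, so the classification for a fixed parametric family, such as Gamma travel times, is a separate problem.

## References

Anselone, P. M. and Korevaar, J. 1964. Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* **15**.

Bell, D. E. 1988. One-switch utility functions and a measure of risk. *Management Science* **34**.

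Berg, C.; Christensen, J. P. R.; and Ressel, P. 1984. *Harmonic Analysis on Semigroups.* Springer.

Carstensen, P. J. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan.

Cominetti, R. and Torrico, A. 2013. Additive consistency of risk measures and its application to risk-averse routing in networks. arXiv:1312.4193.

Downey, R. G. and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* **141**.

Gajjar, K. and Radhakrishnan, J. 2019. Parametric shortest paths in planar graphs. *FOCS.* arXiv:1811.05115.

Garey, M. R. and Johnson, D. S. 1979. *Computers and Intractability.* Freeman.

Gusfield, D. 1980. *Sensitivity Analysis for Combinatorial Optimization.* PhD thesis, University of California, Berkeley.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63**.

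Li, J. and Deshpande, A. 2011. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS.* arXiv:1012.3189.

Li, J. and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. *STOC.* arXiv:1211.1149.

Loui, R. P. 1983. Optimal paths in graphs with stochastic or multidimensional weights. *Communications of the ACM* **26**.

Monod, N. and Py, P. 2019. Self-representations of the Möbius group. *Annales Henri Lebesgue* **2**.

Mulmuley, K. and Shah, P. 2001. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* **63**.

Nikolova, E.; Brand, M.; and Karger, D. R. 2006. Optimal route planning under uncertainty. *ICAPS.*

Nikolova, E.; Kelner, J. A.; Brand, M.; and Mitzenmacher, M. 2006. Stochastic shortest paths via quasi-convex maximization. *ESA.*

Parmentier, A. and Meunier, F. 2014. Stochastic shortest paths and risk measures. arXiv:1408.0272.

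Yang, G. and Nikolova, E. 2016. Approximation algorithms for route planning with nonlinear objectives. *AAAI.* arXiv:1511.07412.

## Appendix

*Proof of Lemma 2(ii).* Take a 3-coloring instance with $\nu$ vertices. Split them into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$, and encode a coloring of a group by an integer in $[0,D)$, where $D=3^k$.

For $a\le l$, let $\pi_{al}(\alpha,\beta)$ be $1$ if coloring group $a$ by $\alpha$ and group $l$ by $\beta$ makes an edge between them monochromatic, and $0$ otherwise. For $a=l$, test the edges inside the group using $\alpha$. A path will state each group's coloring many times, and the objective will force these statements to agree.

*The order of statements.* Define words $R_1=1$ and $R_j=R_{j-1}\,j\,R_{j-1}$. Concatenate one block $R_k$ for each pair $a\le l$. The result has $n=2^{O(k)}$ positions. Let $j(p)$ be the letter at position $p$, called its *level*, and let $n_l$ be the number of positions of level $l$. Within a block, the letters that are at least $l$ alternate between $l$ and larger letters, beginning and ending with $l$.

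Put $B=12kn^3D^2$ and $W_l=B^{k-l}$. For a position $p$ of level $l$, set $\tau_p=W_j$ if the next letter that is at least $l$ is some $j>l$. Otherwise set $\tau_p=0$. Define
$$c_p=n_lW_l(\tau_p-\tau_{p^-}),$$
where $p^-$ is the preceding position of level $l$, and $\tau_{p^-}=0$ if there is none. Then $|c_p|\le nW_l^2/B$. By telescoping and the alternation property,
$$\sum_{p<q,\ j(p)=l}c_p=n_lW_lW_{j(q)}\qquad\text{whenever }j(q)>l.\tag{9}$$
For $a\le l$, put
$$\kappa_{al}=\sum_{q:\,j(q)=a}\ \sum_{p<q,\ j(p)=l}c_p.$$

*The graph.* A path chooses integers $u_1,\dots,u_n\in[0,D)$. Let $\alpha_{al}$ and $\beta_{al}$ be its choices at the first positions of levels $a$ and $l$ in block $(a,l)$. Its weights are
$$x=\sum_pW_{j(p)}u_p,$$
$$y=\sum_pn_{j(p)}W_{j(p)}^2u_p^2+2\sum_pc_pu_p\sum_{q>p}u_q+\sum_{a\le l}\big(\pi_{al}(\alpha_{al},\beta_{al})-2\kappa_{al}\alpha_{al}\beta_{al}\big).$$

A vertex in layer $p$ stores the remaining sum $\sum_{q>p}u_q$, which is guessed on the first edge and must be zero at the end. It also stores whichever of the current block's two designated choices have already been made. Every term of $x$ and $y$ can then be charged to a single edge. The graph and its weights have total size $2^{O(k)}$.

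*The objective.* Put
$$X_l=W_l\sum_{j(p)=l}u_p,\qquad \Theta_{ql}=\sum_{p<q,\ j(p)=l}c_pu_p,\qquad V_l=\sum_{p<q,\ j(p)=j(q)=l}(u_p-u_q)^2.$$
Expanding $x^2=(\sum_lX_l)^2$ gives
$$y-x^2=\sum_{a\le l}\pi_{al}(\alpha_{al},\beta_{al})+\sum_l\big(W_l^2V_l+E_l\big),$$
where
$$E_l=2\sum_{j(q)>l}u_q\big(\Theta_{ql}-W_{j(q)}X_l\big)+2\sum_{j(q)\le l}u_q\Theta_{ql}-2\sum_{a\le l}\kappa_{al}\alpha_{al}\beta_{al}.$$
The bound on $c_p$ gives
$$|E_l|\le\frac{6n^3D^2W_l^2}{B}=\frac{W_l^2}{2k}.$$
Moreover, $E_l=0$ whenever $V_1=\dots=V_l=0$. In that case the first sum vanishes by (9), and the other two cancel by the definition of $\kappa_{al}$.

If $l$ is the first level with $V_l\ne0$, then
$$y-x^2\ge W_l^2-k\cdot\frac{W_l^2}{2k}>0.$$
If there is no such level, the path states a single coloring, and $y-x^2$ counts the pairs of groups on which it fails.

So the minimum is a nonnegative integer, and it is zero exactly when the graph is 3-colorable. Since $N=2^{O(k)}$, an $N^{o(\log N)}$ algorithm would decide 3-colorability in time $2^{o(k^2)}=2^{o(\nu)}$, contradicting ETH. □
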